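# Beware of Regular Clocks: Reinforcement Learning with Instantaneous Dependence at Any Time Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

When a system is observed more slowly than its variables interact, the next-state variables are dependent given the past. Ignoring this instantaneous dependence can give suboptimal policies, while the standard guarantees for factored MDPs assume that it is absent. We study whether it can be learned efficiently when $n$ finite-valued variables interact locally in continuous time. We prove that it can, at every time resolution, provided that the recorded gaps between observations have an arbitrarily small random jitter. With polynomially many transitions, one learns a model that gives a near-optimal policy for every reward. The clock affects only a constant factor, and the model is fitted by linear programming. Without jitter there is a threshold. Learning is polynomial when the sampling interval is below one constant, and needs $n^{\Omega(\log n/\log\log n)}$ transitions when it is above another, even with a simulator.

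## 1 Introduction

Model-Based Reinforcement Learning (MBRL) fits a transition model and plans in it. With $n$ state variables there are exponentially many states, so efficient learning needs structure. The standard structure is the factored MDP, in which each next-state variable has a few parents and is independent of the others given the past (Kearns & Koller, 1999).

However, this independence depends on how often one looks. Between two observations, one variable can affect a second, which can affect a third. Zhu et al. (2023) showed that a "lagged" model, which ignores the resulting instantaneous dependence, can give a strictly suboptimal policy. They proposed a correlated Gaussian model, gave no sample guarantee, and asked how the dependence can be learned more efficiently and accurately.

The difficulty is that slow observation destroys the factored structure. Every next-state variable can depend on every current variable and on every other next-state variable. A short description of the underlying system does not suffice either, as our lower bounds show.

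In this paper we address the question for locally interacting systems in continuous time. The contributions are these.

- **Efficient learning at any resolution.** If the observation gaps are jittered, however long they are, a model accurate for all policies is learned from $\mathrm{poly}(n,H)\,\varepsilon^{-2}$ transitions, up to a logarithm (Theorem 4.4). The graph may be unknown. We assume nothing about mixing, reversibility, minimum rates, coverage or the form of the reward.
- **A linear estimator.** One signed weighting of the time stamps approximately undoes the elapsed time for all local functions in all local systems (Lemma 4.2). It gives a polynomial-time estimator whose error grows only logarithmically in $n$ (Theorem 4.3).
- **A threshold for regular clocks.** Learning is polynomial for short fixed intervals and superpolynomial for long ones (Theorems 4.5 and 4.6). So the jitter cannot be dropped.

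## 2 Related Work

### 2.1 Model-Based Reinforcement Learning

Polynomial guarantees for factored MDPs begin with Kearns & Koller (1999). Osband & Van Roy (2014) and Tian et al. (2020) bound the regret, and Rosenberg & Mansour (2021) allow an unknown graph. All assume conditionally independent next-state variables. Deng et al. (2022) allow dependence, but need marginals with few parents and an optimal value function that is a sum of local terms. In continuous time, Zhao et al. (2025) bound the regret by an eluder dimension and take extra measurements inside each gap. Our exploration scheme follows reward-free RL (Jin et al., 2020; Kaufmann et al., 2021), and it repeats actions at random, much like the sticky actions of Machado et al. (2018).

Our setting differs in that only the unobserved dynamics is local. The observed kernel, its marginals and the value functions need not be.

### 2.2 Learning Dynamics from Slowly Sampled Data

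Gong et al. (2015) prove identifiability for subsampled linear non-Gaussian time series. Regular sampling can make different Markov generators look the same, which is called aliasing (Singer & Spilerman, 1976). Random sampling is a classical remedy (Shapiro & Silverman, 1960). Our moment equation is related to those of Hansen & Scheinkman (1995) and Duffie & Glynn (2004), and our series expansion is in the style of Wild (1951).

High-dimensional guarantees typically use every update of the process (Bresler et al., 2014; Gaitonde et al., 2024). For open quantum systems they use prepared inputs and short evolutions (Lewis et al., 2026; Song et al., 2026). The proof of Theorem 4.5 shares their idea of a short-time perturbation. Cedillo Vayson de Pradenne et al. (2026) treat long times for random Hamiltonians.

Our main theorem covers worst-case stochastic dynamics, long gaps, and states that the agent must reach itself. Our lower bound also says more than classical aliasing. Aliased generators have the same kernel and so are harmless for control, whereas we show that the optimal policy itself can be hidden.

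## 3 Preliminaries

### 3.1 Markov Decision Process (MDP)

A state-action pair $z=(s,a)$ has $n$ coordinates, each with at most $q$ values. The state space is a product set. The action set is any known subset of a product set.

Episodes start at a known state $s_1$. A policy $\pi$ and a kernel $P$ determine the law $\mathbb P^\pi_P$ of the trajectory $(s_1,a_1,\dots,a_H,s_{H+1})$. A return is any function of the trajectory with values in $[0,1]$. While learning, the agent may restart whenever it likes. Our algorithm uses at most $H+2$ steps per episode on average.

### 3.2 Instantaneous Dependence

While the action $a$ is held, the state jumps from $s$ to $y\ne s$ at an unknown rate $\lambda(z,y)$. Write
$$Lf(z)=\sum_y\lambda(z,y)\,[f(y,a)-f(z)],\qquad P_t=e^{tL}.$$
All kernels below act on pairs $z$ and leave the action unchanged.

**Definition 3.1.** The environment is *$k$-local* if each state variable $i$ has a *scope* $S_i\ni i$ of at most $k$ coordinates, such that the jumps that change $s_i$

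1. change no variable outside $S_i$;
2. have rates determined by $z_{S_i}$ and the new values of the variables in $S_i$;
3. have total rate at most $1$.

The last condition fixes the unit of time. A variable may influence any number of others, and several variables may jump together. Examples include continuous-time Bayesian networks (Nodelman et al., 2002), epidemics on bounded-degree graphs, and sparse queueing networks with finite buffers.

The gaps $T$ between decisions are independent draws from a known law $\nu$ on a bounded interval $[0,t_{\max}]$, called the *clock*. The agent cannot choose $T$. It sees $T$ and the state at the end of the gap, and nothing in between. It therefore faces the MDP with kernel
$$P=\mathbb E\,P_T .$$

**Definition 3.2.** The clock is *regular* if $T$ equals a constant $\tau>0$. It is *jittered* if $\nu$ dominates a positive multiple of Lebesgue measure on some interval of positive length.

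For example, the uniform law on $[\tau,\tau+h]$ is jittered for every $\tau$ and every $h>0$.

## 4 Theory

Section 4.1 states the learning goal. Section 4.2 gives two properties of local dynamics. Section 4.3 uses them to find conditions for efficient learning, and Section 4.4 finds conditions under which it is impossible. Full proofs are in the appendix.

### 4.1 Problem Formulation

Call a model $\hat P$ *$\varepsilon$-consistent* if
$$\sup_\pi \mathrm{TV}\big(\mathbb P^\pi_P,\mathbb P^\pi_{\hat P}\big)\le\varepsilon .$$
For every return, an optimal policy of such a model is $2\varepsilon$-optimal in the true environment. This is a quantitative form of the optimality-consistency of Zhu et al. (2023), required for all rewards at once.

Put $b=4k^2$. We use two families of sets.

- If the scopes are unknown, $\mathcal B$ consists of all sets of at most $b$ coordinates, and $\mathcal D$ of all nonempty sets of at most $k$ state variables.
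- If they are known, $\mathcal D$ consists of the nonempty sets of state variables contained in some $S_i$. Then $\mathcal B$ consists of the subsets of the sets $\bigcup_{i\in D}S_i$ with $D\in\mathcal D$.

A *cell* is a set $\{z:z_B=u\}$ with $B\in\mathcal B$. A *test* is an indicator $\mathbf 1\{s_D=u\}$ with $D\in\mathcal D$. Let $\Lambda$ be the number of pairs $(B,u)$, and let $Q$ be the largest number for a single $B$. Then
$$\Lambda\le(nq+1)^b,\ \ Q\le q^b\ \text{ (unknown scopes)};\qquad \Lambda\le n(q+1)^{k^2},\ \ Q\le q^{k^2}\ \text{ (known scopes)}.$$

Data are collected in *holding runs*. A holding run from $(s,a)$ applies $a$ and records the transition. With probability $1/2$ it then continues in the same way from the new state, with the same action.

Record $j$ consists of the starting pair $Z_j$, the gap $T_j$ and the final pair $Y_j$. We write
$$N(c)=\#\{j:Z_j\in c\},\qquad N_{\min}(z)=\min_{\text{cells }c\ni z}N(c),\qquad \|g\|^2=\sum_j|g(Z_j)|^2 .$$
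Throughout, $C$ denotes constants that depend only on $k$ and $\nu$.

### 4.2 The properties of local dynamics

Although $P_tg$ may depend on all variables, its dependence on time has a form common to all local systems. Let
$$p_m(t)=e^{-bt}(1-e^{-bt})^m,\qquad m\ge0 .$$

**Lemma 4.1.** Let $L$ be $k$-local and let $B$ be a set of at most $b$ coordinates. There are Markov kernels $\Phi_0=I,\Phi_1,\dots$, independent of $t$, such that every scalar or vector function $g$ of $z_B$ satisfies
$$P_tg=\sum_{m\ge0}p_m(t)\,\Phi_mg\qquad(t\ge0).$$
Moreover, $\Phi_m$ is an average of Markov kernels, each mapping such $g$ to a function of at most $b(m+1)$ coordinates.

The term $m=0$ is $g$ itself. The next lemma nearly isolates it using only the gaps that the clock produces.

**Lemma 4.2.** For each $k$ and each jittered clock there are bounded functions $w,v$ such that, in every $k$-local environment:

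(a) for every $f$, $\ \mathbb E\,[\,w(T)P_TLf+v(T)P_Tf\,]=0$;

(b) for every real function $g$ of at most $b$ coordinates and every $z$,
$$\big|\,g(z)-\mathbb E[w(T)P_Tg(z)]\,\big|\le\tfrac14\sqrt{P(g^2)(z)} .$$

Part (a) is a linear equation for the local function $Lf$. Part (b) will show that this equation is well conditioned, uniformly in $n$, $q$ and the rates.

### 4.3 The conditions for efficient learning

**Case 1: A jittered clock.**

**Theorem 4.3.** Suppose the clock is jittered. Collect $K\ge2\log(2/\delta)$ holding runs, with starting points chosen in any adaptive way, and put $\iota=\log(60\Lambda^2K/\delta)$. With probability at least $1-\delta$, after every run and for every test $f$, the estimate $\hat g_f$ of Algorithm 1 satisfies
$$\|\hat g_f-Lf\|^2\le C\,Q^3\iota .$$

For fixed $k,q,\nu$, the mean squared error is thus $O(\log(nK/\delta)/K)$.

**Proof sketch.** By Lemma 4.2, the error at the starting points is at most a statistical term plus a quarter of the error at the final points. In a holding run, each final point becomes a starting point with probability $1/2$. The second term can therefore be absorbed into the left side.

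Combining this with exploration gives our main result.

**Theorem 4.4.** Fix $k$ and any jittered clock, and let $\varepsilon,\delta\in(0,1/2)$. In every $k$-local environment, with probability at least $1-\delta$, Algorithm 2 returns an $\varepsilon$-consistent model after at most
$$C\,\frac{\Lambda^3Q^3H^5}{\varepsilon^2}\,\log\frac{\Lambda H}{\varepsilon\delta}$$
transitions. Apart from one call per episode to a planner for the learned model, it runs in polynomial time.

With known scopes and fixed $q$, the bound is $\tilde O(n^3H^5/\varepsilon^2)$. With unknown scopes it is $(nq)^{O(k^2)}\,\tilde O(H^5/\varepsilon^2)$. No exponent depends on the length of the gaps or the size of the jitter.

**Case 2: A fast regular clock.**

**Theorem 4.5.** For a regular clock with $\tau\le10^{-4}k^{-4}$, there is a learner with the accuracy and sample guarantees of Theorem 4.4, where $\Lambda$ and $Q$ take their values for unknown scopes.

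The permitted interval does not shrink with $n$, so a constant fraction of all variables may change in every step.

### 4.4 The conditions for hardness

**Theorem 4.6.** Let the clock be regular with $\tau\ge260$. There is an absolute constant $c>0$ such that, for all large $n$, there is a family of $5$-local environments with $q=5$, $H=1$ and a common known return for which the following holds. Any learner that finds a $1/5$-optimal policy with probability at least $1/2$ in each of them needs
$$n^{\,c\log n/\log\log n}$$
transitions, even if it may sample from any state-action pair. The same bound holds with known scopes and $q\le n$.

**Proof sketch.** We build a chain of $d$ links, where link $j$ is switched on by guessing one part of a secret action. Each link oscillates at an integer frequency of absolute value at most $2$. The frequencies have zero sum over the whole chain and nonzero sum over every proper subchain. Over one sampling interval, the effect of every proper subchain then cancels exactly. A partly correct guess therefore reveals nothing, while the correct one has an effect of size $e^{-O(d\log d)}$.

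In these environments, no marginal on fewer than $d$ variables depends on the action. The action affects only the instantaneous dependence.

Call $\tau$ *tractable* if, under the regular clock $\tau$, some learner finds $\varepsilon$-consistent models of all $k$-local environments from $\mathrm{poly}(n,q,H,1/\varepsilon,\log(1/\delta))$ transitions.

**Corollary 4.7.** For each $k\ge5$ there is a threshold $\tau^*(k)\in[10^{-4}k^{-4},260]$ such that every $\tau<\tau^*(k)$ is tractable and no $\tau>\tau^*(k)$ is.

Continuous time also matters. If all variables can be refreshed at once, a random subsampling factor does not help.

**Proposition 4.8.** For $d\ge3$ there are discrete-time factored MDPs with $2d$ state bits, $d$ action bits, independent noise and at most three parents per variable, with the following property. If each action is held for at least two steps between observations, then finding a $1/5$-optimal policy with probability at least $1/2$ needs at least $2^{d-1}-1$ observations.

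## 5 Algorithm

Algorithm 1 solves the equation of Lemma 4.2(a), using the cells of the starting point as instruments. Put $W=\max(1,\|w\|_\infty,\|v\|_\infty)$ and $\beta=W\sqrt{2\iota}$.

Given $z=(s,a)$ and $y\neq s$, let $D(y)$ be the set of variables where $y$ differs from $s$. Let $f_y$ be the indicator of agreeing with $y$ on $D(y)$. Write $y'\succeq y$ if $f_y(y')=1$.

**Algorithm 1: Model Fitting from Time-Stamped Transitions**

1. For each test $f=\mathbf 1\{s_D=u\}$, find a function $g$ of at most $k^2$ coordinates, with $|g|\le k$, such that for every cell $c$
$$\Big|\sum_{j:Z_j\in c}\big[w(T_j)g(Y_j)+v(T_j)f(Y_j)\big]\Big|\le2kQ\beta\sqrt{N(c)} .$$
If the scopes are known, use the coordinates $\bigcup_{i\in D}S_i$. Call the result $\hat g_f$, or put $\hat g_f=0$ if none exists.
2. For $D(y)\in\mathcal D$, define
$$\tilde\lambda(z,y)=\max\Big\{0,\sum_{y'\succeq y,\ D(y')\in\mathcal D}(-1)^{|D(y')|-|D(y)|}\,\hat g_{f_{y'}}(z)\Big\}.$$
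All other rates are zero.
3. Call a variable *overloaded* at $z$ if the rates $\tilde\lambda(z,\cdot)$ that change it sum to more than $2$. Delete all jumps that change an overloaded variable. Return the remaining rates $\hat\lambda$, which define $\hat L$ and $\hat P=\mathbb E\,e^{T\hat L}$.

Step 1 is one linear program for each test and each candidate set of coordinates. Steps 2 and 3 are evaluated on demand at a given $z$. For fixed $k$, all of this takes polynomial time.

Algorithm 2 explores with the fitted model. It uses $A=C\Lambda\sqrt{Q^3\iota}$, with the constant from (5) below, and $K=\lceil C\Lambda^3Q^3H^4\varepsilon^{-2}\log(\Lambda H/\varepsilon\delta)\rceil$, with a sufficiently large constant.

**Algorithm 2: Reward-Free Learning with Instantaneous Dependence**

For $r=1,\dots,K$:

1. Fit $\hat P_r$ to the records so far, and put $\psi_r(z)=\min\{1,\,A/\sqrt{N_{\min}(z)+1}\}$.
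2. Plan in $\hat P_r$ to find $\pi_r$ maximizing $\hat U_r(\pi)=\mathbb E^\pi_{\hat P_r}\sum_{\ell=1}^H\psi_r(s_{\ell+1},a_\ell)$.
3. Draw $\ell$ uniformly from $\{1,\dots,H\}$ and follow $\pi_r$ for $\ell$ steps. Then record a holding run from $Z^{(r)}=(s_{\ell+1},a_\ell)$.

Return the model $\hat P_r$ with the smallest $\hat U_r(\pi_r)$.

## 6 Conclusion

Instantaneous dependence caused by slow observation of a local continuous-time system can be learned efficiently, at any resolution, once the clock has a little jitter. With a regular clock there is a threshold beyond which it cannot.

The constant $C$ comes from a density argument and is not explicit, and we have not optimized the exponents. As is usual for factored MDPs, planning is left to an oracle. The exact threshold, the exact complexity above it, and the case of temporally aggregated observations remain open.

## Appendix A: Theory

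### A.1 Proof of Lemma 4.1

For a set $B'$ and a state variable $i\in B'$, consider the jumps whose first changed variable in $B'$, in index order, is $i$. Let $\Phi_{B',i}$ make each such jump with probability equal to its rate, and otherwise stay put. By Definition 3.1, this is a Markov kernel, and it maps functions of $z_{B'}$ to functions of $z_{B'\cup S_i}$. For a function $g'$ of $z_{B'}$,
$$Lg'=\sum_{i}(\Phi_{B',i}-I)g' .$$

Build a tree with root $(B,g)$. A node $(B',g')$ at depth $m$ has one child $(B'\cup S_i,\Phi_{B',i}g')$ for each state variable $i\in B'$. By induction $|B'|\le b(m+1)$. Add copies of $(B',g')$ as further children until there are exactly $b(m+1)$.

Let $\Phi_mg$ be the average of the functions at depth $m$. This has the stated form, and
$$L\Phi_mg=b(m+1)(\Phi_{m+1}g-\Phi_mg).$$
Direct differentiation gives $p_m'=bm\,p_{m-1}-b(m+1)p_m$. The series $u(t)=\sum_mp_m(t)\Phi_mg$ and its derivative converge uniformly on bounded intervals. Hence $u'=Lu$ and $u(0)=g$, so $u(t)=P_tg$. ∎

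### A.2 Proof of Lemma 4.2

Let $[t_0,t_1]$ be the interval in Definition 3.2. Lebesgue measure on it has a bounded density $\rho$ with respect to $\nu$. For a polynomial $\varphi$ vanishing at $t_0$ and $t_1$, put $w=\rho\varphi$ and $v=\rho\varphi'$. The expression in (a) is then $\int_{t_0}^{t_1}(\varphi P_tf)'\,dt=0$. It remains to choose $\varphi$.

Let $M$ be a random integer with $\Pr(M=m\mid T)=p_m(T)$, and put $\bar p_m=\Pr(M=m)>0$. We claim that, as $\varphi$ varies, the sequences
$$\hat w(m)=\mathbb E[w(T)\mid M=m]$$
form a dense subspace of $L^2(\bar p)$.

Suppose $u\in L^2(\bar p)$ is orthogonal to all of them. Since $\mathbb E|u_M|<\infty$, the series $U(t)=\sum_mu_mp_m(t)$ converges absolutely almost everywhere on $[t_0,t_1]$ and is integrable there. Orthogonality says that $\int_{t_0}^{t_1}\varphi U\,dt=0$ for every admissible $\varphi$. By the Weierstrass theorem, $U=0$ almost everywhere on the interval.

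Put $x=1-e^{-bt}$. The power series $\sum_mu_mx^m$ then converges for $|x|<1-e^{-bt_1}$ and vanishes on a subinterval. So $u=0$, which proves the claim.

Choose $\varphi$ so that the sequence $\eta_m=\hat w(m)-\mathbf 1\{m=0\}/\bar p_0$ has norm at most $1/4$ in $L^2(\bar p)$. This choice involves only $b$ and $\nu$. By Lemma 4.1, Cauchy–Schwarz and Jensen,
$$\big|\mathbb E[w(T)P_Tg]-g\big|=\Big|\sum_m\bar p_m\eta_m\Phi_mg\Big|\le\tfrac14\Big(\sum_m\bar p_m\Phi_m(g^2)\Big)^{1/2}=\tfrac14\sqrt{P(g^2)} .\qquad∎$$

### A.3 The good event

For a regular clock take $w=v=0$ and $W=1$.

**Lemma A.1.** With probability at least $1-\delta$, there are at most $4K$ records, and the following hold after every run, for all cells $c,c'$ and all $\omega\in\{1,w,v\}$:
$$\Big|\sum_{j:Z_j\in c}\big(\omega(T_j)\mathbf 1_{c'}(Y_j)-\mathbb E_T[\omega(T)P_T\mathbf 1_{c'}(Z_j)]\big)\Big|\le\beta\sqrt{N(c)},\tag{1}$$
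$$\sum_jP\mathbf 1_c(Z_j)\le4N(c)+4\iota .\tag{2}$$
When the data come from Algorithm 2, on the same event
$$\sum_{r\le K}\mathbb E[\psi_r(Z^{(r)})\mid\text{earlier episodes}]\le2\sum_{r\le K}\psi_r(Z^{(r)})+2\iota .\tag{3}$$

*Proof.* By Hoeffding's inequality, there are more than $4K$ records with probability at most $e^{-K/2}\le\delta/2$.

For (1), apply the Azuma–Hoeffding inequality to the first $m$ visits to $c$. Each increment ranges over an interval of length $2W$, so the failure probability is at most $2e^{-\iota}$. A union bound over $c,c',\omega$ and $m\le4K$ costs $24\Lambda^2Ke^{-\iota}$.

If adapted variables $X_j\in[0,1]$ have conditional means $\mu_j$, then $\exp\sum_j(\mu_j/2-X_j)$ is a supermartingale. So, except with probability $e^{-\iota}$, we have $\sum\mu_j\le2\sum X_j+2\iota$ at all times. This gives (3).

For (2), let $X_j$ indicate that $Y_j\in c$ and the run continues. Then $\mu_j=P\mathbf 1_c(Z_j)/2$, and $\sum_jX_j\le N(c)$ at the end of a run.

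The total failure probability is at most $\delta/2+26\Lambda^2Ke^{-\iota}\le\delta$. ∎

Sections A.4 to A.6 work on this event. If $g$ depends only on a set in $\mathcal B$, then multiplying (2) by $|g(c)|^2$ and summing over the cells of that set gives
$$\sum_jP(|g|^2)(Z_j)\le4\|g\|^2+4Q\iota\sup|g|^2 .\tag{4}$$

### A.4 Proof of Theorem 4.3

Let $R_c(g)$ be the sum in Step 1 of Algorithm 1. Expand a candidate $g$ into at most $Q$ cell indicators. By (1) and Lemma 4.2(a),
$$\Big|R_c(g)-\sum_{j:Z_j\in c}\mathbb E_T[w(T)P_T(g-Lf)(Z_j)]\Big|\le(kQ+1)\beta\sqrt{N(c)}\le2kQ\beta\sqrt{N(c)} .$$
The function $Lf$ depends only on $\bigcup_{i\in D}S_i$, and $|Lf|\le k$. It is therefore feasible.

Put $\xi=\hat g_f-Lf$. It depends only on some $B\in\mathcal B$, and $|\xi|\le2k$. Since $\hat g_f$ is feasible,
$$\Big|\sum_{j:Z_j\in c}\mathbb E_T[w(T)P_T\xi(Z_j)]\Big|\le4kQ\beta\sqrt{N(c)} .$$
On a cell $c$ of $B$, the function $\xi$ is constant. Lemma 4.2(b) and Cauchy–Schwarz give
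$$\sqrt{N(c)}\,|\xi(c)|\le4kQ\beta+\tfrac14\Big(\sum_{j:Z_j\in c}P(\xi^2)(Z_j)\Big)^{1/2}.$$
Square this, sum over the cells of $B$, and apply (4):
$$\|\xi\|^2\le32k^2Q^3\beta^2+\tfrac18\big(4\|\xi\|^2+16k^2Q\iota\big).$$
Hence $\|\xi\|^2\le64k^2Q^3\beta^2+4k^2Q\iota\le CQ^3\iota$. ∎

### A.5 Proof of Theorem 4.4

**Step 1: Error in the rates.** Put $\mathrm{err}(z)=\sum_y|\hat\lambda(z,y)-\lambda(z,y)|$. We show that
$$\mathrm{err}(z)\le\frac{A}{\sqrt{N_{\min}(z)+1}},\qquad A=C\Lambda\sqrt{Q^3\iota}.\tag{5}$$

In the notation of A.4, $(N(c)+1)\xi(c)^2\le\|\xi\|^2+4k^2$. So every test satisfies
$$|\hat g_f(z)-Lf(z)|\le C\sqrt{Q^3\iota/(N_{\min}(z)+1)} .$$

Since $f_y(s)=0$, we have $Lf_y(z)=\sum_{y'\succeq y}\lambda(z,y')$. The family $\mathcal D$ contains the changed set of every possible jump and is closed under nonempty subsets. By inclusion–exclusion, Step 2 of Algorithm 1 would return $\lambda$ exactly if each $\hat g_f$ were $Lf$. For a given $z$, each test appears in at most $2^k$ of the sums. Thus the total error of $\tilde\lambda$ is at most $2^k\sum_f|\hat g_f(z)-Lf(z)|$.

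The jumps that change an overloaded variable carry error greater than $1$, and each jump changes at most $k$ variables. So the number of overloaded variables is at most $k$ times the total error. Deleting the jumps of one such variable adds at most $1$ to the error. There are at most $\Lambda$ tests, and (5) follows.

The remaining steps use only (3), (5), and the fact that each variable changes at rate at most $2$ under both $L$ and $\hat L$.

**Step 2: Error in one transition.** Fix an episode and drop its index. We claim that
$$\mathrm{TV}\big(P(z,\cdot),\hat P(z,\cdot)\big)\le C_0\min\{P\psi(z),\hat P\psi(z)\},\qquad C_0=(1+t_{\max})e^{2bt_{\max}}.\tag{6}$$

Start both chains at $z$, and let them make common jumps at the rates $\min(\lambda,\hat\lambda)$. While together, they separate at rate $\mathrm{err}$. Let $(X_u)$ be either chain, and let $\sigma$ be the first time that $\psi(X_u)=1$. Before $\sigma$, (5) gives $\mathrm{err}(X_u)\le\psi(X_u)$. The probability of separating by time $t$ is therefore at most
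$$\Pr(\sigma\le t)+\mathbb E\int_0^{t\wedge\sigma}\psi(X_u)\,du\le(1+t)\,\mathbb E\sup_{u\le t}\psi(X_u).$$

For $\alpha\in(0,1]$, stop at the first time $u\le t$ with $\psi(X_u)\ge\alpha$. Take a cell of smallest count that contains $X_u$. With conditional probability at least $e^{-2bt}$, none of its coordinates changes before time $t$, and then $\psi(X_t)\ge\alpha$. Integrating over $\alpha$ gives
$$\mathbb E\sup_{u\le t}\psi(X_u)\le e^{2bt}\,\mathbb E\,\psi(X_t).$$
Averaging over $t\sim\nu$ proves (6).

**Step 3: Error in a trajectory.** Let $U_r(\pi)$ be defined like $\hat U_r(\pi)$, but under $P$. Let $d_r(\pi)=\mathrm{TV}(\mathbb P^\pi_P,\mathbb P^\pi_{\hat P_r})$. Couple the two trajectories step by step. Then $d_r(\pi)$ is at most the expected sum of the one-step distances, under either kernel. By (6),
$$d_r(\pi)\le C_0\min\{U_r(\pi),\hat U_r(\pi)\}.$$
The total bonus lies in $[0,H]$, so
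$$\hat U_r(\pi)\le U_r(\pi)+Hd_r(\pi)\le(1+C_0H)\,U_r(\pi).$$

**Step 4: Summing over episodes.** Assign episode $r$ to a cell containing $Z^{(r)}$ whose count at the start of the episode is smallest. When a cell is assigned for the $m$-th time, its count is at least $m-1$. If cell $c$ is assigned $K_c$ times, then
$$\sum_r\psi_r(Z^{(r)})\le2A\sum_c\sqrt{K_c}\le2A\sqrt{\Lambda K}.$$
The conditional mean of $\psi_r(Z^{(r)})$ is $U_r(\pi_r)/H$. By (3),
$$\sum_rU_r(\pi_r)\le H\big(4A\sqrt{\Lambda K}+2\iota\big).$$
For the returned index $r$, Step 3 now gives
$$\sup_\pi d_r(\pi)\le C_0\hat U_r(\pi_r)\le CH^2\Big(\sqrt{\frac{\Lambda^3Q^3\iota}{K}}+\frac\iota K\Big)\le\varepsilon ,$$
by the choice of $K$. At most $(H+4)K$ transitions were used. The running time was bounded in Section 5. ∎

### A.6 Proof of Theorem 4.5

Replace Algorithm 1 by the following rule. Choose any $k$-local $\hat L$, with scopes $\hat S_i$ and semigroup $\hat P_t$, such that
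$$\Big|\sum_{j:Z_j\in c}\big(\mathbf 1_{c'}(Y_j)-\hat P_\tau\mathbf 1_{c'}(Z_j)\big)\Big|\le\beta\sqrt{N(c)}\quad\text{for all cells }c,c'.$$
By (1), $L$ is feasible. It suffices to prove (5), since Steps 2 to 4 of A.5 then apply unchanged.

Put
$$e_i(z)=\sum_{y:\,y_i\ne s_i}|\hat\lambda(z,y)-\lambda(z,y)| .$$
This is at most $2$ and depends only on $S_i\cup\hat S_i$. Fix $i$ attaining $\Delta=\max_i\|e_i\|$, and let $D$ be the set of state variables in $S_i\cup\hat S_i$.

Let $F(z)$ be the one-hot vector of $s_D$, and put $G=(\hat L-L)F$. For vectors, $|\cdot|$ is the $\ell_1$ norm. Then $G$ depends on at most $b$ coordinates, and $|G|\le8k$. The entries of $G(z)$ whose $i$-th label differs from $s_i$ are exactly the rate differences that make up $e_i(z)$. Hence $\|G\|\ge\Delta$.

Duhamel's formula gives
$$(\hat P_\tau-P_\tau)F=\int_0^\tau P_t(\hat L-L)\hat P_{\tau-t}F\,dt=\theta G+R_1+R_2,\tag{7}$$
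where $\theta=\int_0^\tau e^{-bt}dt\ge\tau/2$ and
$$R_1=\int_0^\tau(P_tG-e^{-bt}G)\,dt,\qquad R_2=\int_0^\tau P_t(\hat L-L)(\hat P_{\tau-t}F-F)\,dt .$$

Let $g$ depend on at most $b$ coordinates, and let $t\le\tau$. These coordinates stay fixed during $[t,\tau]$ with probability at least $e^{-b\tau}$. So $P_t(|g|^2)\le e^{b\tau}P_\tau(|g|^2)$, and (4) gives
$$\Big(\sum_jP_t(|g|^2)(Z_j)\Big)^{1/2}\le3\big(\|g\|+\sqrt{Q\iota}\,\sup|g|\big).\tag{8}$$

*The term $R_1$.* By Lemma 4.1 and Cauchy–Schwarz,
$$|P_tG-e^{-bt}G|\le\sum_{m\ge1}p_m(t)\,\Phi_m|G|\le\sqrt{b\tau\,P_t(|G|^2)} .$$
By (8), $\|R_1\|\le3\tau\sqrt{b\tau}\,(\|G\|+8k\sqrt{Q\iota})$.

*The term $R_2$.* If $F'$ takes values in probability vectors and depends only on $B'$, then $|(\hat L-L)F'|\le2\sum_{l}e_l$, summed over the state variables in $B'$. Apply Lemma 4.1 to $\hat L$. For $u\le\tau$ it yields
$$|(\hat L-L)(\hat P_uF-F)|\le\sum_l\alpha_le_l ,$$
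with numbers $\alpha_l\ge0$ that do not depend on $z$ and satisfy
$$\sum_l\alpha_l\le\sum_{m\ge1}2b(m+2)p_m(u)\le6b\sum_mm\,p_m(u)=6b(e^{bu}-1)\le12b^2\tau .$$
By Jensen and (8), $\|R_2\|\le36b^2\tau^2(\Delta+2\sqrt{Q\iota})$.

The assumption on $\tau$ makes both $3\sqrt{b\tau}$ and $36b^2\tau$ at most $1/8$. Thus
$$\|R_1+R_2\|\le\tfrac\tau4\|G\|+C\sqrt{Q\iota}.$$

Now average (7) over the records in each cell of the set on which $G$ depends. This fixes $G$ and does not increase $\|\cdot\|$. Since $L$ and $\hat L$ are both feasible, the averaged left side has $\ell_1$ norm at most $2Q\beta/\sqrt{N(c)}$ on each visited cell $c$. Therefore
$$\tfrac\tau2\|G\|\le2Q^{3/2}\beta+\tfrac\tau4\|G\|+C\sqrt{Q\iota},$$
and $\Delta\le\|G\|\le C\sqrt{Q^3\iota}$.

Finally, $(N_{\min}(z)+1)\,e_l(z)^2\le\Delta^2+4$ for each of the at most $\Lambda$ state variables $l$, and $\mathrm{err}\le\sum_le_l$. This proves (5). ∎

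### A.7 Proof of Theorem 4.6

**Step 1: Frequencies.** Let $d\ge5$ with $d\equiv1\pmod 4$. Let $\sigma_0,\dots,\sigma_d$ be the sequence
$$0,\ 1,\ 3,\ \dots,\ d-2,\ d-1,\ d-3,\ \dots,\ 2,\ 0 .$$
It goes up through the odd numbers below $d$ and down through the even ones. Its only repeated value is $\sigma_0=\sigma_d=0$. The steps $\eta_j=\sigma_j-\sigma_{j-1}$ satisfy $|\eta_j|\le2$.

**Step 2: One chain.** The state is $s\in\mathbb Z_5^d$. For $m\in\mathbb Z_5^d$ let $\chi_m(s)=e^{2\pi\mathrm i\,m\cdot s/5}$.

Let $E_j^{u\to u'}$ act on variable $j$ by sending its character $u$ to its character $u'$, and its other characters to zero. Its $5\times5$ matrix has entries of modulus $1/5$, and its complex conjugate is $E_j^{-u\to-u'}$. Writing c.c. for the complex conjugate, define the real operators
$$\Omega_j=2\pi\mathrm i\,\eta_jE_j^{2\to2}+\text{c.c.},\qquad V_1=E_1^{1\to2}+\text{c.c.},\qquad V_j=E_{j-1}^{2\to2}E_j^{1\to2}+\text{c.c.}\quad(j\ge2).$$
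Let $\Pi_j$ resample the block $\{j-1,j\}$ uniformly; for $j=1$ the block is $\{1\}$. For switches $\zeta\in\{0,1\}^d$ and $\Gamma=130$, put
$$L_\zeta=\frac1\tau\sum_{j=1}^d\big(\Gamma(\Pi_j-I)+\Omega_j+\zeta_jV_j\big).$$

As a matrix on its block, $\Gamma\Pi_j+\Omega_j+\zeta_jV_j$ is nonnegative. Indeed, $\Gamma/25\ge8\pi/5+2/25$, and for $j=1$ we have $\Gamma/5\ge8\pi/5+2/5$. Its rows sum to $\Gamma$, because $\Omega_j$ and $V_j$ annihilate constants. So $L_\zeta$ is a Markov generator.

Variable $j$ lies in at most two blocks, so it changes at rate at most $2\Gamma/\tau\le1$. Its jumps involve only $s_{j-1},s_j,s_{j+1},\zeta_j,\zeta_{j+1}$. The chain is therefore $5$-local.

**Step 3: The observed kernel.** Put $L_0=\Gamma\sum_j(\Pi_j-I)$, $\Omega=\sum_j\Omega_j$ and $V=\sum_j\zeta_jV_j$. Each $\chi_m$ is an eigenfunction of $L_0$, with an eigenvalue determined by the set $\{j:m_j\ne0\}$. Both $\Omega$ and $V$ preserve this set, so they commute with $L_0$. Hence
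$$P_\tau=e^{L_0}e^{\Omega+V}.$$

The operator $\Omega$ is diagonal on characters, with eigenvalues in $2\pi\mathrm i\mathbb Z$. So $e^\Omega=I$, and the Dyson series reads
$$e^{\Omega+V}=\sum_{p\ge0}\int_{0<t_1<\dots<t_p<1}V(t_p)\cdots V(t_1)\,dt,\qquad V(t)=e^{-t\Omega}Ve^{t\Omega}.$$
Apply it to $\chi_m$. The $j$-th term of $V(t)$ *promotes* $m_j$ from $\pm1$ to $\pm2$, with the factor $\zeta_je^{\mp2\pi\mathrm i\eta_jt}$. For $j\ge2$ it requires that $m_{j-1}$ currently equals $\pm2$, with the same sign. In all other cases it gives zero. Each site is promoted at most once.

Fix a set of promoted sites that can occur, and split it into maximal intervals. Within an interval, the sites have a common sign and must be promoted from left to right. Different intervals impose no constraint on each other's times. So the total coefficient is a product over the intervals $[l,r]$. Each factor is $\zeta_l\cdots\zeta_r$ times the following integral or its conjugate:
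$$I(l,r)=\int_{0<t_l<\dots<t_r<1}\exp\Big(-2\pi\mathrm i\sum_{j=l}^r\eta_jt_j\Big)\,dt .$$

Since $\sigma_r$ is an integer, the integrand equals
$$\exp\Big(2\pi\mathrm i\big[\sigma_{l-1}t_l+\sigma_l(t_{l+1}-t_l)+\dots+\sigma_r(1-t_r)\big]\Big).$$
By the Hermite–Genocchi formula, $I(l,r)$ is the divided difference of $e^x$ at the nodes $2\pi\mathrm i\sigma_{l-1},\dots,2\pi\mathrm i\sigma_r$. Subtracting a constant from the function does not change it. Thus, for a contour enclosing the nodes,
$$I(l,r)=\frac1{2\pi\mathrm i}\oint\frac{e^x-1}{\prod_{j=l-1}^r(x-2\pi\mathrm i\sigma_j)}\,dx .$$

The numerator vanishes at every node. If $[l,r]\ne[1,d]$, the nodes are distinct, so the integrand has no pole and $I(l,r)=0$. If $[l,r]=[1,d]$, its only pole is a simple one at $0$, and
$$I(1,d)=\prod_{j=1}^{d-1}\frac1{-2\pi\mathrm i\,j}=\frac1{(2\pi)^{d-1}(d-1)!}=:\kappa .$$

It follows that $P_\tau=e^{L_0}$ whenever some switch is off. When all are on, $e^{\Omega+V}$ sends $\chi_{\pm\mathbf 1}$ to $\chi_{\pm\mathbf 1}+\kappa\chi_{\pm\mathbf 2}$ and fixes every other character. Here $\mathbf 1=(1,\dots,1)$ and $\mathbf 2=(2,\dots,2)$.

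Start from $s=0$. The statistic $\mathrm{Re}\,\chi_{\mathbf 1}$ of the next state has mean $e^{-\Gamma d}$ if some switch is off. Otherwise its mean is $e^{-\Gamma d}+\gamma$, where $\gamma=\kappa e^{-\Gamma d}$.

**Step 4: The environment.** Take $R=\lceil32/\gamma^2\rceil$ independent chains, all started at $0$ and sharing the same switches. An action is $a\in\{1,\dots,M\}^d$. For a secret $a^*$, put $\zeta_j=\mathbf 1\{a_j=a^*_j\}$.

Encode each $a_j$ by $M$ one-hot bits. Then $\zeta_j$ is a single action coordinate, and $q=5$. Alternatively, treat $a_j$ itself as one coordinate. Then the scopes do not depend on $a^*$, and $q=\max(M,5)$.

The return is $1$ if the average of $\mathrm{Re}\,\chi_{\mathbf 1}$ over the chains exceeds $e^{-\Gamma d}+\gamma/2$, and $0$ otherwise. By Chebyshev's inequality, $a^*$ has value at least $7/8$, and every other action has value at most $1/8$. So a $1/5$-optimal policy plays $a^*$ with probability greater than $1/2$.

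**Step 5: Counting.** Let $a^*$ be uniform, and let the learner use at most $N$ transitions. First run it against the environment in which every chain has kernel $e^{L_0}$ for every action. This run is independent of $a^*$. It tries at most $N$ actions, and its output gives probability greater than $1/2$ to at most one action.

Unless $a^*$ is among these $N+1$ actions, the real run can be coupled to be identical, and it fails. Success probability $1/2$ therefore requires
$$N\ge M^d/2-1 .$$

Given a large $n$, take the largest admissible $d$ with $dR\le n/2$. Put $M=\lfloor n/(2d)\rfloor$, and pad with constant variables to reach $n$ coordinates. Since $\log R=\Theta(d\log d)$, we have $d=\Theta(\log n/\log\log n)$ and $M\ge\sqrt n$. The bound follows. ∎

### A.8 Proof of Corollary 4.7

Let $\tau<\tau'$. The generator $L$ at interval $\tau$ has the same kernel as the $k$-local generator $(\tau/\tau')L$ at interval $\tau'$. So if $\tau'$ is tractable, then so is $\tau$.

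Let $\tau^*(k)$ be the supremum of the tractable intervals. Theorem 4.5 gives the lower bound. Theorem 4.6 gives the upper bound, because a $1/10$-consistent model yields a $1/5$-optimal policy. ∎

### A.9 Proof of Proposition 4.8

The state bits are $x_1,\dots,x_d$ and $y_1,\dots,y_d$, with indices taken modulo $d$. Let $a^*\in\{0,1\}^d$ be secret. At each step, $x_j$ becomes a fresh uniform bit. At the same time, $y_j$ becomes the old value of $x_j\oplus x_{j+1}$ if $a_j=a_j^*$, and a fresh uniform bit otherwise.

Hold $a$ for at least two steps, from any state. Then $x$ is uniform and independent of $y$. Any proper subset of the $d$ forms $x_j\oplus x_{j+1}$ is linearly independent over $\mathbb F_2$. So $y$ is uniform if $a\ne a^*$, and has even parity if $a=a^*$.

Let the return indicate even parity of $y$ at the first observation. Then $a^*$ has value $1$, and all other actions have value $1/2$ and the same observation law. A $1/5$-optimal policy plays $a^*$ with probability at least $3/5$. The counting argument in Step 5 of A.7, with $M=2$, gives the bound. ∎
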